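# A sharp recall threshold for the equivalence of two expected average cost criteria in semi-Markov control

Claude

*Autonomous unpublished manuscript*

**Abstract:** The ratio-average and time-average costs of a geometrically ergodic semi-Markov control process are known to agree for stationary policies. We determine how far this extends to policies that see the step number $n$ and the last $k_n$ states. On a Borel state space, assume a drift inequality, a minorization with constant $\delta$, and uniformly integrable holding times. Then the two costs agree whenever $n\delta^{k_n}\to\infty$. For every other nondecreasing sequence $k_n$, a three-state example separates them. If the costs and the second moments of the holding times are bounded, the worst discrepancy after $n$ steps with recall $k$ has exact order $\min\{1,(n\delta^k)^{-1/2}\}$. Finally, for bounded costs and under a density condition on the transition law, each individual model either has equal costs for all policies or has critical recall $(\ln n)/\theta$. Here $\theta$ is the supremum of the Chernoff information rates between pairs of stationary policies.

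**Key Words:** Semi-Markov control models, average cost, bounded recall, coupling, Chernoff information.

## 1. The model

The long-run cost of a semi-Markov control process can be measured over a fixed number of jumps or over a fixed length of time. Jaśkiewicz [13] studied these criteria on a Borel state space under geometric ergodicity. Part (b) of her theorem says that they agree for every stationary policy.

They cannot agree for all policies. A controller may toss a coin and then run the process quickly or slowly forever, and the two criteria weigh these outcomes differently. To do this, however, the controller must remember the coin. We find how much of the state history is needed.

Let $X$ and $A$ be Borel spaces of states and actions. The sets $A(x)$ of available actions are nonempty and compact, and $K:=\{(x,a):a\in A(x)\}$ is Borel. Transitions occur at times $0=T_0\le T_1\le\cdots$, and $\xi_n:=T_{n+1}-T_n$.

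Given the history $h_n=(x_0,a_0,T_1,\dots,T_n,x_n)$ and the action $a_n$, the variables $x_{n+1}$ and $\xi_n$ are independent, as in [13]. Their laws are Borel kernels depending only on $(x_n,a_n)$. The first is denoted by $q(\cdot|x_n,a_n)$, and the second has mean $\tau(x_n,a_n)$. The one-step cost $c$ is a Borel function on $K$.

A policy $\pi=\{\pi_n\}$ consists of Borel kernels $\pi_n(\cdot|h_n)$ concentrated on $A(x_n)$. The set of nonrandomized stationary policies is $F$. With $N(t):=\sup\{n:T_n\le t\}$, put
$$
J_n(x,\pi):=\frac{E_x^\pi\sum_{l=0}^{n-1}c(x_l,a_l)}{E^\pi_xT_n},\qquad 
j_t(x,\pi):=\frac1tE^\pi_x\sum_{l=0}^{N(t)}c(x_l,a_l).
$$
The *ratio-average cost* is $J:=\limsup_nJ_n$, and the *time-average cost* is $j:=\limsup_tj_t$.

Throughout, $\{k_n\}$ is a nondecreasing sequence of positive integers. A policy has *recall* $\{k_n\}$ if $\pi_n(\cdot|h_n)$ depends only on the states $x_l$ with $n-k_n<l\le n$. Randomization and arbitrary dependence on $n$ are allowed, so recall 1 gives all randomized Markov policies. Remark 1 explains why past actions are left out.

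We use the following assumptions.

**B** Bounds: there are positive constants $b,B,L$ and a Borel function $V\ge1$ such that $b\le\tau(x,a)\le B$ and $|c(x,a)|\le LV(x)$ on $K$.

**GE** Geometric ergodicity: there are a Borel set $C$, a probability measure $\mu$ with $\mu(C)=1$, and constants $\lambda,\delta\in(0,1)$, $\eta>0$ such that

(i) $\int V(y)q(dy|x,a)\le\lambda V(x)+\eta1_C(x)$ on $K$;

(ii) $v_C:=\sup_CV<\infty$;

(iii) $q(\cdot|x,a)\ge\delta\mu(\cdot)$ for $x\in C$, $a\in A(x)$.

**U** Uniform integrability: $\varepsilon_M:=\sup_{(x,a)\in K}E^a_x(\xi_0-M)^+\to0$ as $M\to\infty$.

Conditions (**B**) and (**GE**) come from [13], with the continuity requirements omitted. Condition (**U**) is stronger than the holding time conditions there. Remark 2 shows that those do not suffice for Markov policies.

In the last theorem, the following condition takes the place of (**GE**).

**D** Density condition: there are a probability measure $\nu$, a number $\kappa\in(0,1)$ and an integer $r\ge1$ such that

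(i) $q(dy|x,a)=p(y|x,a)\nu(dy)$, where $p$ is Borel, continuous in $a$, and takes values in $\{0\}\cup[\kappa,1/\kappa]$;

(ii) the kernel $Q_*(x,dy):=\min_{a\in A(x)}p(y|x,a)\,\nu(dy)$ satisfies $Q_*^r(x,\cdot)\ge\kappa\nu$ for all $x$.

This covers densities that are continuous in $a$ and bounded away from zero and infinity. It also covers every finite model in which the transitions possible under all actions form a strongly connected aperiodic graph.

For countable state spaces, the equivalence of the criteria goes back to Ross [17] and Schäl [18]. Feinberg [9] treats both criteria in finite models with constraints, and [14] continues [13] for Feller transitions. The equivalence theorems known to us concern stationary policies and optimal costs. We know of no earlier result on the amount of recall that separates the criteria.

Several of our tools have a history. Coupling by a long run of agreements is classical for chains of infinite order [11]. Couplings and simultaneous returns of nonhomogeneous chains are studied in [7, 10]. Bramson and Kalikow [4] preserve one bit by repeatedly reading it from the past, and windows of length $\ln n$ divided by a large deviation rate appear in the Erdős–Rényi law [8].

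The discrimination rate for two given Markov chains is due to Koopmans [15]. Lemma 7 is a controlled Markov analogue of Berlekamp's result [1] that feedback does not improve the error exponent for two messages on a memoryless channel. Its proof borrows the exponential-weights potential from prediction theory [6, Chapter 2].

## 2. Main results

The first two theorems give the limit of what (**GE**) can guarantee.

**Theorem 1:**

(a) *Assume (**B**, **GE**, **U**) and $n\delta^{k_n}\to\infty$. Then $j(x,\pi)=J(x,\pi)$ for every $x$ and every policy $\pi$ with recall $\{k_n\}$.*

(b) *For each $\delta\in(0,1)$ there is a model with three states, finitely many actions and holding times in $\{1,2,3\}$ that satisfies (**B**, **GE**, **U**) with this $\delta$ and has the following property. Whenever $\liminf_n n\delta^{k_n}<\infty$, some policy with recall $\{k_n\}$ has $J(x,\pi)=0<j(x,\pi)$ for all $x$.*

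**Theorem 2:** *Write $t_n:=E^\pi_xT_n$.*

(a) *Assume (**B**, **GE**), $\sup_K|c|<\infty$ and $B_2:=\sup_KE^a_x\xi_0^2<\infty$. For each $x$ there is $\Gamma<\infty$ such that, for all $n,k\ge1$ and all policies with constant recall $k$,*
$$
|j_{t_n}(x,\pi)-J_n(x,\pi)|\le\Gamma\min\{1,(n\delta^k)^{-1/2}\}.
$$

(b) *In the model of Theorem 1(b), for all $n,k\ge1$ there is a policy with constant recall $k$ such that*
$$
j_{t_n}(x,\pi)-J_n(x,\pi)\ge\frac{(1-\delta)^{1+1/\delta}}{34}\min\{1,(n\delta^k)^{-1/2}\}.
$$

A particular model may tolerate more recall than the worst one. Under (**D**), define for $f,f'\in F$ and $s\in(0,1)$
$$
Q_s^{f,f'}(x,dy):=p(y|x,f(x))^s\,p(y|x,f'(x))^{1-s}\,\nu(dy),
$$
$$
\theta:=\sup_{f,f'\in F}\ \sup_{0<s<1}\ \bigl[-\ln\operatorname{spr}(Q_s^{f,f'})\bigr].
$$
Here $\operatorname{spr}$ is the spectral radius on bounded Borel functions. In a finite model it is the Perron root of the matrix with entries $q(y|x,f(x))^sq(y|x,f'(x))^{1-s}$. By Hölder's inequality and (**D**, ii), $0\le\theta<\infty$.

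Under (**D**), every stationary policy, randomized or not, satisfies Doeblin's condition. It is therefore uniformly ergodic [16, Chapter 16], and its invariant law lies between $\kappa\nu$ and $\nu/\kappa$. Let $\bar c(f)$ and $\bar\tau(f)$ be the invariant means of $c$ and $\tau$. Call the model *nondegenerate* if some $e,e'\in F$ satisfy
$$
\bar\tau(e)\ne\bar\tau(e')\quad\text{and}\quad \bar c(e)/\bar\tau(e)\ne\bar c(e')/\bar\tau(e').\tag{1}
$$

**Theorem 3:** *Assume (**B**) with $V\equiv1$, (**U**) and (**D**). Let $x\in X$ and $\gamma>0$.*

(a) *If $\gamma\theta<1$ and $k_n\le\gamma\ln n$ for all large $n$, then $j(x,\pi)=J(x,\pi)$ for every policy with recall $\{k_n\}$.*

(b) *If the model is nondegenerate, $\gamma\theta>1$ and $k_n\ge\gamma\ln n$ for all large $n$, then $j(x,\pi)\ne J(x,\pi)$ for some policy with recall $\{k_n\}$.*

(c) *If the model is degenerate, then $j(x,\pi)=J(x,\pi)$ for all policies.*

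Thus, in a nondegenerate model, the critical constant depends on the transition law alone. The boundary case $\gamma\theta=1$ is not decided here.

For example, let $X=A=\{0,1\}$, and let action $a$ lead to state $a$ with probability $1-\varepsilon$, where $0<\varepsilon<1/2$. All row sums of the matrices $Q_s^{f,f'}$ are at least $2\sqrt{\varepsilon(1-\varepsilon)}$, with equality for $s=1/2$ and opposite actions. Hence $\theta=-\ln(2\sqrt{\varepsilon(1-\varepsilon)})$.

In the proofs we write $E$ for $E^\pi_x$, let ${\cal F}_n$ be generated by $h_n$, and put
$$
\sigma(t):=N(t)+1,\qquad d_n:=E|T_n-t_n|,\qquad G_n:=\sum_{l<n}E(\xi_l|{\cal F}_l).
$$
The letter $\Gamma$ denotes finite constants that may change from line to line. They may depend on the model and on $x$, but not on $\pi,k,n,t$.

**1. Comparing the two clocks.** We first reduce the equivalence to a weak law of large numbers for $T_n$.

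**Lemma 1:** *Assume (**B**, **U**). For every policy and $0\le s\le t$:*

(a) $E\sigma(t)\le\Gamma(t+1)$ *and* $E(\sigma(t)-\sigma(s))\le\Gamma(t-s+1)$.

(b) $E(\sigma(t)-n)^+\le\Gamma\,[E(t-T_n)^++1]$ *and* $E(n-\sigma(t))^+\le\Gamma E(T_n-t)^+$.

(c) $E|T_n-G_n|=o(n)$, *uniformly over policies, and $E|T_n-G_n|\le\sqrt{B_2n}$ if $B_2<\infty$. The same holds with $\sum_{l<n}\tau(x_l,a_l)$ in place of $G_n$.*

*Proof:* Fix $M$ with $\varepsilon_M\le b/2$. If $I$ is a random set of indices with $\{l\in I\}\in{\cal F}_l$, then
$$
\frac b2\,E|I|\le E\sum_{l\in I}(\xi_l\wedge M).
$$
Apply this to the four sets
$$
\{l:T_l\le t\},\quad\{l:s<T_l\le t\},\quad\{l\ge n:T_l\le t\},\quad\{l<n:T_l>t\}.
$$
The corresponding sums are at most $t+M$, $t-s+M$, $(t-T_n)^++M$ and $(T_n-t)^+$. This proves (a) and (b).

For (c), take any $M$, write $\xi_l=\xi_l\wedge M+(\xi_l-M)^+$, and center both parts given ${\cal F}_l$. Orthogonality of martingale differences gives $E|T_n-G_n|\le M\sqrt n+2n\varepsilon_M$. If $B_2<\infty$, no truncation is needed. For the last assertion, condition on $a_l$ as well. $\Box$

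**Lemma 2:** *Assume (**B**, **U**) and (**GE**, i). If $d_n=o(n)$, then $j(x,\pi)=J(x,\pi)$.*

*Proof:*

*Step 1.* Iteration of the drift inequality gives
$$
EV(x_n)\le\lambda^nV(x)+\frac\eta{1-\lambda}.\tag{2}
$$
For stopping times $\rho\le\rho'$ with $\rho$ bounded, it also gives
$$
(1-\lambda)E\sum_{l=\rho}^{\rho'-1}V(x_l)\le EV(x_\rho)+\eta E(\rho'-\rho).\tag{3}
$$
This follows by telescoping when $\rho'$ is bounded, and then by monotone convergence. In particular, Lemma 1(a) yields $E\sum_{l<\sigma(t)}V(x_l)\le\Gamma(t+1)$.

*Step 2.* We show that
$$
EV(x_{\sigma(t)\wedge n})\le\Gamma\sqrt t\qquad(t\ge1).\tag{4}
$$
Let $\varphi(s):=(1-(t-s)^+/\sqrt t)^+$. This function vanishes for $s\le t-\sqrt t$, equals one for $s\ge t$, and has Lipschitz constant $t^{-1/2}$. Put $W_l:=V(x_l)\varphi(T_l)$. By the conditional independence of $x_{l+1}$ and $\xi_l$,
$$
E(W_{l+1}|{\cal F}_l)\le(\lambda V(x_l)+\eta)\Bigl(\varphi(T_l)+\frac B{\sqrt t}\Bigr)\le W_l+\eta\varphi(T_l)+\frac{(1+\eta)B}{\sqrt t}V(x_l).
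$$
Summing over $l<\sigma(t)\wedge n$, we get
$$
EW_{\sigma(t)\wedge n}\le V(x)+\eta E\bigl(\sigma(t)-\sigma(t-\sqrt t)\bigr)+\frac{(1+\eta)B}{\sqrt t}E\sum_{l<\sigma(t)}V(x_l)\le\Gamma\sqrt t.
$$
Since $V(x_{\sigma(t)\wedge n})\le W_{\sigma(t)\wedge n}+V(x_n)$, (4) follows from (2).

*Step 3.* Let $t_n\le t<t_{n+1}$. Then $t-t_n\le B$ and $bn\le t_n\le Bn$. Lemma 1(b) gives
$$
E|\sigma(t)-n|\le\Gamma(d_n+1).\tag{5}
$$
Use (3) with $\rho=\sigma(t)\wedge n$ and $\rho'=\sigma(t)\vee n$. By (4) and (5), for large $n$,
$$
\Bigl|E\sum_{l<\sigma(t)}c(x_l,a_l)-E\sum_{l<n}c(x_l,a_l)\Bigr|\le\Gamma(\sqrt n+d_n)=o(n).
$$
The sequence $J_n$ is bounded by (2). Hence $j_t-J_n\to0$ uniformly over $t\in[t_n,t_{n+1})$, and the upper limits agree. $\Box$

**2. The time needed to forget a window.** Let $\pi$ have constant recall $k$. Put $Y_l:=(x_{l-k+1},\dots,x_l)$, with $x_i:=x_0$ for $i<0$. Then $\{Y_l\}$ is a nonhomogeneous Markov chain. Denote its kernel from step $l$ to step $i$ by $P_{l,i}$.

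Let $Y'_l$ be an independent copy of $Y_l$, and define
$$
H:=\sup_{l\ge0}\sum_{i\ge l}E\,\|P_{l,i}(Y_l,\cdot)-P_{l,i}(Y'_l,\cdot)\|.
$$
The norm is the total variation distance, normalized to take values in $[0,1]$.

**Lemma 3:** *Under (**B**), $d_n\le E|T_n-G_n|+B\sqrt{nH}$.*

*Proof:* We have $E(\xi_l|{\cal F}_l)=g_l(Y_l)$ with $0\le g_l\le B$, and $EG_n=t_n$. Put $R_l:=\sum_{l\le i<n}P_{l,i}g_i$. Then
$$
2\operatorname{Cov}(g_l(Y_l),R_l(Y_l))=E\bigl[(g_l(Y_l)-g_l(Y_l'))(R_l(Y_l)-R_l(Y'_l))\bigr]\le B^2H.
$$
The sum of the left sides over $l<n$ is at least $\operatorname{Var}G_n$. Thus $E|G_n-t_n|\le B\sqrt{nH}$. $\Box$

**Lemma 4:** *Under (**GE**), $H\le\Gamma\delta^{-k}$.*

*Proof:* The law of the next state given the window is a mixture of the laws $q(\cdot|x_l,a)$. It therefore satisfies (**GE**, i) and (**GE**, iii).

*Step 1.* Run two independent copies from arbitrary windows at the same step, which we relabel as 0. Let $S$ be the first $i\ge0$ with $x_i,x_i'\in C$, and let $W_i:=V(x_i)+V(x'_i)$. Choose $R$ and then an integer $m\ge1$ such that
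$$
\lambda R+\frac{2\eta}{1-\lambda}\le R-1,\qquad\lambda^mR\le\frac12.
$$

Suppose that $W_0\le R$. By the drift inequality, each copy avoids $C$ at steps $0,\dots,m-1$ with probability at most $\lambda^mR\le1/2$. Once in $C$, it stays there with probability at least $\delta$ per step. By independence, $P(S\le m)\ge\delta^{2m}/4$.

Put $R':=4R\delta^{-2m}$ and $\Lambda_i:=(W_{im}+R')1_{[S>im]}$. On $[S>im]$, the conditional mean of $\Lambda_{i+1}$ given the past is at most $\Lambda_i-1$. If $W_{im}>R$, this follows from (2). If $W_{im}\le R$, that mean is at most
$$
R-1+R'(1-\delta^{2m}/4)=R'-1.
$$
Summation gives $\sum_{i\ge0}P(S>im)\le W_0+R'$, and so
$$
ES\le m(W_0+R').\tag{6}
$$

*Step 2.* Start the copies from $Y_l$ and $Y'_l$, and couple them as follows. Unless both current states are in $C$, they move independently. If both are in $C$, toss a fresh coin with probability $\delta$ of heads. On heads, draw a common next state from $\mu$. On tails, draw independently from the two residual laws.

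After a head both copies are again in $C$, so the next toss takes place at the next step. Thus $k$ consecutive heads make the windows equal. From then on the copies move together.

By (2) and (6), the mean time to the first toss is at most $\Gamma$. Given the past just before a toss, the mean time to the next toss, or to the end of the procedure, is at most $1+m(2v_C+2\eta+R')$. Whether a given toss takes place is decided by the earlier tosses. The mean number of tosses is
$$
\delta^{-1}+\dots+\delta^{-k}\le\frac{\delta^{-k}}{1-\delta}.
$$
Hence the mean coupling time is at most $\Gamma\delta^{-k}$. By the coupling inequality, it bounds the sum in the definition of $H$. $\Box$

*Proof of Theorems 1(a) and 2(a):* Let $\pi$ have recall $\{k_n\}$ and fix $n$. Replacing $\pi$ by a stationary policy from step $n$ on leaves $d_n$ unchanged and gives a policy with constant recall $k_n$. By Lemmas 1(c), 3 and 4,
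$$
d_n\le o(n)+\Gamma\sqrt{n\delta^{-k_n}}.
$$
This is $o(n)$ if $n\delta^{k_n}\to\infty$, so Lemma 2 proves Theorem 1(a).

In Theorem 2(a), the bound on second moments implies (**U**), and the same lemmas give $d_n\le\Gamma\sqrt{n\delta^{-k}}$. Also $d_n\le2Bn$. Since $c$ is bounded, (5) yields $|j_{t_n}-J_n|\le\Gamma(d_n+1)/n$, which is the assertion. $\Box$

**3. The three-state model.** Let $X=\{-1,0,1\}$. At every state, the actions are the pairs $(u,v)\in\{-1,0,1\}^2$. Action $(u,v)$ costs $v$ and lasts exactly $2-u$ units of time. It leads to state $0$ with probability $\delta$, and otherwise to state $u$.

Conditions (**B**, **GE**, **U**) hold with $V\equiv1$, $C=X$, $\lambda=\eta=1/2$ and $\mu$ concentrated at $0$. We may write $x_{l+1}=u_l\chi_{l+1}$, where the $\chi_l$ are independent zero-one variables with $P(\chi_l=0)=\delta$.

A *run* of length $h$ and recall $k$, starting at step $m$, is the following rule. Choose $u_m=Z$, where $Z$ is a fair random sign. For $m<l<m+h$, let $u_l$ be the latest nonzero state among the $x_i$ with $\max(m,l-k)<i\le l$. If there is none, let $u_l=0$.

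**Lemma 5:** *In a run, $u_l=Z$ during the first $\zeta$ steps and $u_l=0$ during the others, where $\zeta$ is a function of $\chi_{m+1},\dots,\chi_{m+h-1}$. Moreover,*
$$
P(\zeta=h)\ge(1-\delta)^{1+h\delta^{k-1}}.
$$

*Proof:* Every nonzero state produced in the run equals $Z$. If all inspected states are zero, so is the next state. This proves the first assertion.

We have $\zeta=h$ if $\chi_{m+1}=1$ and no $k$ consecutive variables among $\chi_{m+1},\dots,\chi_{m+h-1}$ vanish. Increasing events of independent zero-one variables are positively correlated [12]. Hence $P(\zeta=h)\ge(1-\delta)(1-\delta^k)^h$. Finally, use $1-\delta y\ge(1-\delta)^y$ for $y=\delta^{k-1}\in[0,1]$. $\Box$

*Proof of Theorem 1(b):* Choose $n_i$ such that $n_i\delta^{k_{n_i}}$ is bounded, $n_{i+1}>3n_i$ and $n_{i+1}/n_i\to\infty$. At step $n_i$ start a run of length $n_i$ and recall $k_{n_i}$, with sign $Z_i$ and lifetime $\zeta_i$. Outside the runs put $u_l=0$. Always take $v_l=u_l$.

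This policy has recall $\{k_n\}$. By symmetry $Ev_l=0$ for every $l$, so $J=0$. By Lemma 5, $P(\zeta_i=n_i)\ge p_0$ for some $p_0>0$ and all $i$.

Consider the horizon $t=3n_i$. No later run has begun by then. The earlier runs contribute at most $2n_{i-1}=o(n_i)$, in absolute value, to the total cost and to $T_{n_i}-2n_i$. Up to a uniform error $o(n_i)$, the cost by time $t$ is therefore $\zeta_i$ if $Z_i=1$, and $-\min(\zeta_i,n_i/3)$ if $Z_i=-1$. Its mean is
$$
\tfrac12E(\zeta_i-n_i/3)^++o(n_i)\ge p_0n_i/3+o(n_i).
$$
Hence $j\ge p_0/9$. $\Box$

*Proof of Theorem 2(b):* Put $h:=\min(n,\lfloor\delta^{-k}\rfloor)$ and $M:=\lfloor n/h\rfloor\ge n/(2h)$. Beginning at step 0, perform $M$ consecutive runs of length $h$ and recall $k$, and then take $u_l=0$. Let $v_l=0$ for $l<n$ and $v_l=1$ for $l\ge n$. Then
$$
J_n=0,\qquad T_n=2n-\sum_{i=1}^MZ_i\zeta_i,\qquad t_n=2n.
$$
By Lemma 5, $E\zeta_i\ge p_0h$ with $p_0:=(1-\delta)^{1+1/\delta}$.

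Khintchine's inequality [19] states that $E|\sum Z_iy_i|\ge(\frac12\sum y_i^2)^{1/2}$ for real numbers $y_i$. Apply it given the lifetimes, and use symmetry and the Cauchy–Schwarz inequality:
$$
E(2n-T_n)^+\ge\frac{\sum_iE\zeta_i}{2\sqrt{2M}}\ge\frac{p_0}4\sqrt{nh}.
$$
Holding times are at most 3, so $(\sigma(2n)-n)^+\ge(2n-T_n)^+/3$. Consequently,
$$
j_{2n}=\frac{E(\sigma(2n)-n)^+}{2n}\ge\frac{p_0}{24}\sqrt{\frac hn}.
$$
It remains to note that $h\ge\frac12\min(n,\delta^{-k})$ and $24\sqrt2<34$. $\Box$

**4. The proof of Theorem 3.** In this part (**D**) is in force. The main point is that adaptive control cannot make two state sequences easier to tell apart, at the exponential scale, than stationary control can.

Call a law of $(x_1,\dots,x_k)$ *pure from $x$* if $x_0=x$ and each action is a Borel function of the states observed so far. We identify such a law with its density with respect to $\nu^k$, which is a product of values of $p$.

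**Lemma 6:** *Let $\ell\ge r$, and let $P,P'$ be laws of length $\ell$ that are pure from the same state. For every $s\in(0,1)$,*
$$
\int P^s(P')^{1-s}\,d\nu^\ell\ge\kappa^2e^{-\theta\ell}.
$$

*Proof:* For bounded Borel $\psi\ge0$ put
$$
U\psi(x):=\min_{a,a'\in A(x)}\int p(y|x,a)^sp(y|x,a')^{1-s}\psi(y)\nu(dy).
$$
The integral is Borel, and it is continuous in $(a,a')$ on the compact set $A(x)^2$. By the selection theorem in [5], the minimum is Borel and is attained by a pair $f,f'\in F$. The operator $U$ is monotone and positively homogeneous, and $U1\le1$.

Put $\psi_i:=U^i1$. By backward induction, the integral in the lemma is at least $\inf\psi_\ell$. Since $Q_*\psi\le U\psi\le\nu(\psi)/\kappa$, we have
$$
\kappa\,\nu(\psi)\le U^r\psi\le\nu(\psi)/\kappa.
$$
It follows that $\inf\psi_\ell\ge\kappa^2\sup\psi_\ell$ and $\psi_i\ge\psi_{ir}\ge\kappa^i$.

Let $\varrho:=(\sup\psi_\ell)^{1/\ell}$ and $\psi:=\min_{0\le i<\ell}\varrho^{-i}\psi_i$. Since $\varrho^{-\ell}\psi_\ell\le\psi_0$,
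$$
U\psi\le\varrho\min_{1\le i\le\ell}\varrho^{-i}\psi_i\le\varrho\psi.
$$
Thus $Q_s^{f,f'}\psi\le\varrho\psi$ for a minimizing pair. The function $\psi$ is bounded away from zero and infinity, so $e^{-\theta}\le\operatorname{spr}(Q_s^{f,f'})\le\varrho$. Therefore $\inf\psi_\ell\ge\kappa^2\varrho^\ell\ge\kappa^2e^{-\theta\ell}$. $\Box$

Lemma 6 bounds geometric means of the densities, whereas we need their minimum. We pass from one to the other by letting $s$ depend on the path.

**Lemma 7:** *For each $\varepsilon>0$ there is $c_\varepsilon>0$ with the following property. If $P,P'$ are mixtures of laws of length $k$ that are pure from the same state, then*
$$
\int\min(P,P')\,d\nu^k\ge c_\varepsilon e^{-(\theta+\varepsilon)k}.
$$

*Proof:* The left side is jointly concave in $(P,P')$, so we may assume that both laws are pure. Choose $\ell\ge r$ and then $\alpha>0$ such that
$$
\kappa^2\ge e^{-\varepsilon\ell/2},\qquad\alpha\ell\ln^2\kappa\le\varepsilon.
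$$
Put $\Psi(z,z'):=(z^{-\alpha}+(z')^{-\alpha})^{-1/\alpha}$, with $\Psi:=0$ if $zz'=0$. Then $\Psi(z,z')\le\min(z,z')$.

Let $z,z'>0$ and $w,w'\in[\kappa^\ell,\kappa^{-\ell}]$, and set $s:=z^{-\alpha}/(z^{-\alpha}+(z')^{-\alpha})$. Hoeffding's lemma [6] states that $\ln Ee^{Y}\le EY+d^2/8$ when $Y$ lies in an interval of length $d$. Apply it to the variable equal to $-\alpha\ln w$ with probability $s$ and to $-\alpha\ln w'$ otherwise, with $d=2\alpha\ell\ln(1/\kappa)$. We obtain
$$
\frac{\Psi(zw,z'w')}{\Psi(z,z')}=\bigl(sw^{-\alpha}+(1-s)(w')^{-\alpha}\bigr)^{-1/\alpha}\ge w^s(w')^{1-s}e^{-\varepsilon\ell/2}.\tag{7}
$$
The inequality between the outer terms also holds if $ww'=0$.

Extend the two laws, keeping them pure, to length $\ell\lceil k/\ell\rceil$. Let $P_m,P'_m$ be the densities of their first $m\ell$ states, and put $I_m:=\int\Psi(P_m,P'_m)d\nu^{m\ell}$. Thus $I_0=2^{-1/\alpha}$.

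Fix a path of length $m\ell$ at which $z=P_m$ and $z'=P'_m$ are positive. The conditional densities $w,w'$ of the next $\ell$ states are pure from the endpoint of this path, and $s$ is determined by the path. Integrate (7) over the next $\ell$ states using Lemma 6, and then integrate over the path. This gives
$$
I_{m+1}\ge e^{-(\theta+\varepsilon)\ell}I_m.
$$
Discarding coordinates can only increase the integral of the minimum. The lemma follows with $c_\varepsilon=2^{-1/\alpha}e^{-(\theta+\varepsilon)\ell}$. $\Box$

*Proof of Theorem 3:*

(a) Consider a policy with constant recall $k$, started at step $l$ from two different windows. In both cases the law of $x_{l+r}$ dominates $\kappa\nu$. Given $x_{l+r}=y$, the law of the next $k$ states is a mixture of laws pure from $y$. To see this, condition on the earlier states and on independent uniform variables that realize the later randomizations.

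By Lemma 7, the two laws of $Y_{l+r+k}$ are at distance at most $1-\omega$, where $\omega:=\kappa c_\varepsilon e^{-(\theta+\varepsilon)k}$. The supremum of this distance over pairs of initial windows is submultiplicative under composition of kernels. Hence $H\le(r+k)/\omega$.

Choose $\varepsilon$ with $\gamma(\theta+\varepsilon)<1$. For $k=k_n$, the bound on $H$ is $o(n)$. As in the proof of Theorem 1(a), Lemmas 1(c) and 3 give $d_n=o(n)$. Lemma 2 applies because (**GE**, i) holds with $V\equiv1$ and $C=X$.

(b) *Step 1.* We select two stationary regimes. Choose $\gamma'\in(0,\gamma)$, $f,f'\in F$ and $s,\varrho\in(0,1)$ such that
$$
\operatorname{spr}(Q_s^{f,f'})<\varrho,\qquad\gamma'\ln(1/\varrho)>1.
$$
Let $e,e'$ satisfy (1), and let $m_f,m_e$ be the invariant densities of $f,e$, with values in $[\kappa,1/\kappa]$. For $\beta\in(0,1)$, let $\phi_0$ be the stationary policy that chooses $e(y)$ at state $y$ with probability
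$$
\frac{\beta m_e(y)}{(1-\beta)m_f(y)+\beta m_e(y)}\le\frac\beta{\kappa^2},
$$
and chooses $f(y)$ otherwise. Its invariant state-action law is the mixture of those of $f$ and $e$ with weights $1-\beta$ and $\beta$. Define $\phi_1$ in the same way from $f'$ and $e'$.

Let $p_i$ be the transition density of $\phi_i$, and put $\bar c_i:=\bar c(\phi_i)$, $\bar\tau_i:=\bar\tau(\phi_i)$ and $g_i:=\bar c_i/\bar\tau_i$. Both $\bar\tau_0-\bar\tau_1$ and $\bar c_0\bar\tau_1-\bar c_1\bar\tau_0$ are polynomials in $\beta$. By (1), neither vanishes at $\beta=1$.

As $\beta\to0$, the kernel $Q$ with density $p_0^sp_1^{1-s}$ tends to $Q_s^{f,f'}$ in operator norm. The spectral radius is upper semicontinuous, so we can fix a small $\beta>0$ with
$$
\bar\tau_0\ne\bar\tau_1,\qquad g_0\ne g_1,\qquad Q^w1\le\Gamma\varrho^w\quad(w\ge1).\tag{8}
$$

*Step 2.* We define a policy with unlimited recall. Since $\theta>0$, the measure $\nu$ is not a point mass. Fix a Borel set $X_1$ with $0<\nu(X_1)<1$. For $n_0\ge r$, let $\tilde\pi$ use $\phi_0$ before step $n_0$ and $\phi_I$ from then on, where $I:=1_{X_1}(x_{n_0})$. By (**D**, ii), $\alpha:=P(I=1)$ is bounded away from 0 and 1, uniformly in $n_0$.

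Put $n(t):=\lceil t/b\rceil$. Under every policy $G_{n(t)}\ge t$, so Lemma 1(b,c) gives
$$
E(\sigma(t)-n(t))^+=o(t).\tag{9}
$$
In computing $j$, we may therefore stop the cost sum at $\sigma(t)\wedge n(t)$. The stopped sum is bounded in absolute value by $Ln(t)$.

Under $\tilde\pi$, on $[I=i]$, the cost per step tends almost surely to $\bar c_i$. By the ergodic theorem and Lemma 1(c), $T_n/n\to\bar\tau_i$ in probability there, and hence $\sigma(t)/t\to1/\bar\tau_i$ in probability. Bounded convergence gives
$$
J(x,\tilde\pi)=\frac{(1-\alpha)\bar c_0+\alpha\bar c_1}{(1-\alpha)\bar\tau_0+\alpha\bar\tau_1},\qquad j(x,\tilde\pi)=(1-\alpha)g_0+\alpha g_1.
$$
Thus
$$
j(x,\tilde\pi)-J(x,\tilde\pi)=\frac{\alpha(1-\alpha)(g_1-g_0)(\bar\tau_0-\bar\tau_1)}{(1-\alpha)\bar\tau_0+\alpha\bar\tau_1}.\tag{10}
$$
By (8), this is bounded away from zero uniformly in $n_0$.

*Step 3.* We recover $I$ from a short window. Put $w_n:=\lceil\gamma'\ln n\rceil$, and take $n_0$ so large that $w_n+1\le k_n$ for $n\ge n_0$. Let $\pi$ use $\phi_0$ before step $n_0$. At a step $n\ge n_0$ it acts as follows.

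- If $n-w_n\le n_0$, then $x_{n_0}$ is still visible, and $\pi$ uses $\phi_I$.
- Otherwise $\pi$ uses the regime $\phi_i$ that maximizes $\prod_{l=n-w_n}^{n-1}p_i(x_{l+1}|x_l)$, with ties resolved in favour of $i=0$.

This policy has recall $\{k_n\}$. On a path where the test errs, the true likelihood is at most the weighted geometric mean of the two likelihoods. Under $\tilde\pi$, the test at step $n$ therefore errs with probability at most $\sup Q^{w_n}1\le\Gamma\varrho^{w_n}$.

The two policies act identically until the first error. Hence the laws of their entire trajectories are at distance at most
$$
\Delta_{n_0}:=\Gamma\sum_{n\ge n_0}n^{-\gamma'\ln(1/\varrho)},
$$
which tends to zero as $n_0\to\infty$.

Since $|c|\le L$ and $b\le\tau\le B$, their ratio-average costs differ by at most $\Gamma\Delta_{n_0}$. By (9), their time-average costs differ by at most $2L\Delta_{n_0}/b$. For large $n_0$, (10) now implies $j(x,\pi)\ne J(x,\pi)$.

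(c) If no pair satisfies (1), then $\bar\tau$ or $\bar c/\bar\tau$ is constant on $F$. Put $u:=\tau-\bar\tau$ in the first case. In the second put $u:=c-g\tau$, where $g$ is the constant ratio. In both cases $u$ has invariant mean zero under every $f\in F$.

Fix $f_0\in F$ and a bounded solution $h$ of its Poisson equation for $u$. Then
$$
\Delta(y,a):=u(y,a)+\int h\,dq(\cdot|y,a)-h(y)
$$
vanishes on the graph of $f_0$ and has invariant mean zero under every $f\in F$.

Suppose that the analytic set of $y$ with $\Delta(y,a)>0$ for some $a$ has positive $\nu$-measure. The Jankov–von Neumann theorem [2, Proposition 7.49] gives a universally measurable selection of such actions. This selection is Borel on a Borel subset of positive measure. Using it there and $f_0$ elsewhere gives a positive invariant mean, which is impossible. The same argument applies to negative values.

Thus $\Delta(y,\cdot)\equiv0$ for $\nu$-almost all $y$. For $l\ge1$ the law of $x_l$ is absolutely continuous with respect to $\nu$. Under any policy, $\sum_{l<n}u(x_l,a_l)$ is therefore a martingale with bounded increments plus a bounded term.

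In the first case, Lemma 1(c) gives $d_n=o(n)$, and Lemma 2 applies. In the second case, optional sampling gives $E\sum_{l<\rho}c(x_l,a_l)=gET_\rho+O(1)$ for $\rho=n$ and for $\rho=\sigma(t)$. For every $M$,
$$
t\le ET_{\sigma(t)}\le t+M+\varepsilon_ME\sigma(t).
$$
By Lemma 1(a) and (**U**), $ET_{\sigma(t)}/t\to1$. Hence $j=J=g$. $\Box$

**Remark 1:** No positive result like Theorem 1(a) holds for policies that see their previous action. In the three-state model, choose $u_0=v_0=\pm1$ by a fair coin and repeat this action forever. Then $J=0$ and $j=\frac12(1-\frac13)=\frac13$.

**Remark 2:** Condition (**U**) cannot be replaced by conditions (**R**, **I**) as stated in the arXiv version of [13]. Take one state, $c\equiv1$ and the compact action set $\{1,2,\dots,\infty\}$. Under action $m<\infty$, the holding time is $\frac12+2^{m-1}$ with probability $2^{-m}$, and $\frac12$ otherwise. Under action $\infty$ it equals 1.

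Then $\tau\equiv1$, and all the assumptions stated there hold. For the Markov policy $a_n=n+1$, the Borel–Cantelli lemma gives $T_n/n\to\frac12$. Since $N(t)\le2t$, we get $j=2$, whereas $J=1$. With $c\equiv-1$, this also shows that part (a) of the theorem in [13] needs more than the stated condition (**I**). Our proofs do not use that theorem.

**Remark 3:** Condition (**GE**) cannot be replaced by uniform ergodicity of all stationary policies, even for recall 1. The following example uses avoiding sets in the sense of [3].

Let $X=\{0,1\}^2$ and $c\equiv1$. An action consists of a holding time, 1 or 3, and two bits $z_0,z_1$. We require $z_0=y$ at state $(0,y)$ and $z_1=1-y$ at state $(1,y)$. The next state is $(0,z_0)$ or $(1,z_1)$, with equal probabilities. Under a stationary policy, every closed class contains $(1,0)$, $(1,1)$ and a state with a loop. Hence the chain is uniformly ergodic.

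Put $S_n:=\{(0,0),(1,n\bmod2)\}$. From $(0,0)$, the first action with $z_0=z_1=0$ leads into $S_1$ with probability $\frac12$. Afterwards a Markov policy can send $S_n$ into $S_{n+1}$ with holding time 1, and $X\setminus S_n$ into $X\setminus S_{n+1}$ with holding time 3. For this policy $J=\frac12$ and $j=\frac23$.
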